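# A Necessary and Sufficient Condition on Banach-Space Working Models for Consistent and Doubly Robust Model Selection for the Controlled Direct Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unmeasured mediator–outcome confounding, the controlled direct effect (CDE) can be estimated from a structural mean model with instrumental variables. Orihara et al. (2024) gave a doubly robust estimator, but proved consistency of their model selection criterion only under a correct baseline outcome model. We determine when any procedure can select the structural model consistently.

We take the outcome, the instruments and the logit of the propensity score to be bounded, and leave the law of the instruments given the covariates unrestricted. The working models are Banach spaces of bounded functions with a mild separability property. The covariate law ranges over a family closed under absolute continuity.

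When both working models are correct, consistent selection is possible if and only if, for each covariate law, the covariate space splits into two parts with the following property. The unit ball of the propensity model is Glivenko–Cantelli on one part, and that of the baseline model is Glivenko–Cantelli on the other. Doubly robust selection is possible if and only if both balls are Glivenko–Cantelli on the whole space. An explicit information criterion succeeds whenever any procedure does. If the covariate density is instead known to be bounded, total boundedness replaces the Glivenko–Cantelli property. The same conditions decide whether pointwise valid, shrinking confidence intervals exist, both for the structural coefficients and for the average treatment effect without unmeasured confounding.

**Keywords**: double robustness, Glivenko–Cantelli class, instrumental variable, model selection, structural mean model

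## 1 Introduction

A mediation analysis asks both how large a direct effect is and what form it takes. For example, whether a change in smoking alters the effect of a genetic variant on diabetes depends on whether the outcome model contains an exposure–mediator interaction. This is a model selection problem for the CDE.

Several criteria are available for structural mean models (SMMs). Taguri et al. (2014) and Wallace et al. (2019) derived AIC-type criteria from a quasi-likelihood. Baba and Ninomiya (2021) gave a criterion that estimates a risk without asymptotic bias when either nuisance model is correct. Orihara et al. (2024) treated unmeasured mediator–outcome confounding with instrumental variables (IVs), and proposed a generalized information criterion (GIC; Nishii, 1984). They left two matters open. Their criterion is not doubly robust, and its nuisance models are parametric.

Methods with nonparametric nuisance models, such as those of Benkeser et al. (2017) and Chernozhukov et al. (2018), assume convergence rates. These are sufficient conditions. Most negative results concern guarantees that hold uniformly over a model (Robins and Ritov, 1997; Shah and Peters, 2020; Balakrishnan et al., 2023). They do not settle model selection consistency, which is required only at each fixed distribution.

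The closest results are pointwise ones. Ritov and Bickel (1990) showed that semiparametric information bounds need not be attainable. Le Cam and Schwartz (1960) and Dembo and Peres (1994) gave abstract topological criteria for consistent estimation and testing. Recently, Sutherland (2026) proved that no general test of conditional independence has both pointwise asymptotic level and pointwise consistency. These results do not identify the working models under which the difficulty disappears.

In this manuscript, we give a necessary and sufficient condition for Banach-space working models, under the boundedness and covariate assumptions of Sections 2 and 3. It has three consequences.

1. Doubly robust selection needs no convergence rate. The uniform law of large numbers for each working model is enough. It is also necessary when the family of covariate laws is closed under absolute continuity.
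2. Some form of double robustness is the only way to obtain consistent selection. Even when both working models are correct, each part of the covariate space must be controlled by one of them alone.
3. Selection is strictly harder than estimation. The coefficients can be estimated consistently with no working model. They cannot be selected consistently if both nuisance functions are known only to be continuous.

Sections 2 and 3 define the model and the criterion. Section 4 states the results, and Section 5 gives examples. All proofs are in the appendices.

## 2 Preliminaries

We observe $n$ i.i.d. copies of $(X,Z,A,M,Y)$. The covariate $X$ takes values in a Polish space $\mathcal X$ and has law $\mu$. The exposure $A$ is binary, the mediator $M$ takes finitely many values, $Z\in\mathbb R^L$ is a vector of IVs, and $Y$ is real.

The SMM is $\tau(a,m)^\top\xi$ for a known function $\tau$ with values in $\mathbb R^L$. For instance, $\tau=(a,am,m)^\top$. If $\xi^0$ is the true parameter, the CDE is
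$$\Delta(m)=\{\tau(1,m)-\tau(0,m)\}^\top\xi^0 .$$
Write $\tau=\tau(A,M)$ and $e(X)=\Pr(A=1\mid X)$.

**Assumption 1** (Observed-Data Restrictions). For some function $\varphi$,
$$A\perp\!\!\!\perp Z\mid X,\qquad \mathrm E[Y-\tau^\top\xi^0\mid A,Z,X]=\varphi(X).$$

These restrictions follow from the SMM and the independence and no additive interaction assumptions of Orihara et al. (2024). The baseline outcome is then $\varphi(X)=\mathrm E[Y_{00}\mid X]$.

**Assumption 2** (Boundedness and Relevance). The variables $Y$, $Z$ and $\operatorname{logit}e(X)$ are bounded, and
$$\Gamma=\mathrm E[\{A-e(X)\}Z\tau^\top]$$
is nonsingular. The bounds are unknown and may depend on the distribution.

We suppose that the vectors $\tau(1,m)-\tau(0,m')$ span $\mathbb R^L$, since otherwise $\Gamma$ is always singular. The laws of $Z$ given $X$ and of $M$ given $(A,Z,X)$ are not restricted further.

The true model is $J^0=\{l:\xi_l^0\ne0\}$. A selector $\hat J\subseteq\{1,\dots,L\}$ is *consistent* on a set of distributions if $\Pr(\hat J=J^0)\to1$ under each of them.

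## 3 Estimating Strategy and Model Selection Criterion

### 3.1 Working Models

A *working space* is a Banach space of Borel functions on $\mathcal X$ with two properties. First, $\sup_x|f(x)|\le\|f\|$. Second, its closed unit ball has a countable subset that is dense for the topology of pointwise convergence. We call the closed unit ball simply the *ball*. Suprema over a ball are taken over this countable subset.

The second property holds for every space of continuous functions and every finite-dimensional space. It also holds for the space $\mathbb L$ of all bounded Borel functions, which represents the absence of a model.

Fix a finite or countable list of pairs of working spaces $(\mathbb E_j,\mathbb F_j)$, $j\ge1$. The list is *correct* if, for some unknown $j$,
$$\operatorname{logit}e\in\mathbb E_j\quad\text{and}\quad\varphi\in\mathbb F_j,$$
up to $\mu$-null sets. There are three main cases.

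- One pair $(\mathbb E,\mathbb F)$ states that both working models are correct.
- The two pairs $(\mathbb E,\mathbb L)$ and $(\mathbb L,\mathbb F)$ state that at least one is correct. Consistency under this list is double robustness.
- A countable list can express unknown smoothness, or a trade-off between the smoothness of the two functions.

The covariate law is unknown and belongs to a family $\mathcal D$ of one of two types.

**(D1)** If $\mu\in\mathcal D$ and $\mu'\ll\mu$, then $\mu'\in\mathcal D$. Examples are all laws on $\mathcal X$, and all laws on $\mathbb R^d$ with a density.

**(D2)** $\mathcal D$ consists of all laws with a bounded density relative to a given probability measure $\nu_0$. The bound is unknown.

Let $\mathcal P$ be the set of distributions that satisfy Assumptions 1 and 2, have $\mu\in\mathcal D$, and make the list correct.

### 3.2 GIC with a Data-Driven Penalty

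Choose nested finite Borel partitions $\pi_n$ of $\mathcal X$ that generate its Borel $\sigma$-field and have at most $\sqrt n$ cells. For any variable $V$, let $\bar V_i$ be its sample mean in the cell containing $X_i$. Define
$$G_n(\xi)=\frac1n\sum_{i=1}^n(A_i-\bar A_i)Z_i\{Y_i-\bar Y_i-(\tau_i-\bar\tau_i)^\top\xi\}.$$
This is the estimating function of Orihara et al. (2024), with both nuisance functions fitted by stratification (Cochran, 1968). Let $\hat\xi$ be its root, or zero if there is no unique root.

Let $n_C$ be the number of observations in a cell $C$. Let $\mathrm{sd}_C(f)$ be the empirical standard deviation of $f(X_i)$ in that cell, with divisor $n_C$. Put
$$B_n(f,g)=\sum_{C\in\pi_n}\frac{n_C}{n}\,\mathrm{sd}_C(f)\,\mathrm{sd}_C(g),\qquad 
\delta_n=n^{-1/4}+\sum_j2^{-j}\sup_{f,g}B_n(f,g),\tag{3.1}$$
where the $j$th supremum is over the balls of $\mathbb E_j$ and $\mathbb F_j$. Under (D2), the cell probabilities and standard deviations in $\delta_n$ are computed from $\nu_0$ instead of the sample.

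Thus $\delta_n$ bounds, up to a constant, the confounding that the working models allow within cells. Worst-case bias bounds computed from the observed covariates are also used by Armstrong and Kolesár (2021).

Our criterion is
$$\mathrm{GIC}(J)=n\min_{\xi:\ \xi_l=0\text{ for }l\notin J}\|G_n(\xi)\|^2+\lambda_n|J|,\qquad\lambda_n=n\delta_n,\tag{3.2}$$
and $\hat J$ is a minimizer. It has the moment-based form of Andrews and Lu (2001), with a penalty determined by the working models.

## 4 Model Selection Consistency

### 4.1 A Necessary and Sufficient Condition

We call a ball *small on* a Borel set $S$ in the following cases.

- Under (D1), for a given $\mu$, it is Glivenko–Cantelli on $S$:
$$\sup_f\Big|\frac1n\sum_{i=1}^nf(X_i)1_S(X_i)-\int_Sf\,d\mu\Big|\to0\quad\text{almost surely.}$$
- Under (D2), the functions $f1_S$ form a totally bounded subset of $L^2(\nu_0)$.

**Splitting Condition.** For every $j$, and under (D1) for every $\mu\in\mathcal D$, there is a Borel set $S$ such that the ball of $\mathbb E_j$ is small on $S$ and the ball of $\mathbb F_j$ is small on $\mathcal X\setminus S$.

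The set $S$ may depend on $j$ and $\mu$. The criterion does not use it.

**Theorem 1.** *Under Assumptions 1 and 2, $\hat\xi\to\xi^0$ in probability. Suppose also that $\mathcal D$ satisfies (D1) or (D2), that $\mu\in\mathcal D$, and that the Splitting Condition holds. Then $\delta_n\to0$ in probability and $\Pr(\hat J\supseteq J^0)\to1$. If, in addition, the list is correct, then*
$$\hat\xi-\xi^0=O_p(\delta_n),\qquad\Pr(\hat J=J^0)\to1.$$

The proof is in Appendix B. It applies unchanged to bounded terms $\tau(a,m,x)$ that involve the covariates. It also applies when the balls are replaced by nonlinear classes bounded by one with the same separability property.

The next theorem is the converse, and it applies to all procedures. Write $u_1,\dots,u_L$ for the unit vectors of $\mathbb R^L$.

**Theorem 2.** *Suppose that $\mathcal D$ satisfies (D1) or (D2) and that the Splitting Condition fails. Fix $l\le L$ and $c\in(0,1)$. Let $T_n$ be any sequence of possibly randomized tests such that*
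$$\limsup_n\mathrm E_P T_n<c\quad\text{for every }P\in\mathcal P\text{ with }\xi^0=0.$$
*Then there are $t>0$ and a fixed $P\in\mathcal P$ with $\xi^0=tu_l$ such that $\limsup_n\mathrm E_PT_n\le c$.*

The proof is in Appendix C. The null and alternative distributions used there satisfy the causal assumptions of Orihara et al. (2024). Adding $\tau^\top\xi^*$ to $Y$ moves the null value to any $\xi^*$. Hence the obstruction applies to any two candidate models that differ by one term.

Together, the two theorems give the main result.

**Theorem 3.** *Suppose that $\mathcal D$ satisfies (D1) or (D2). Fix $l\le L$ and $\alpha\in(0,1/2)$. For any list of pairs of working spaces, the following are equivalent.*

*(a) The Splitting Condition holds.*

*(b) Criterion (3.2) is consistent on $\mathcal P$.*

*(c) Some selector is consistent on $\mathcal P$.*

*(d) Some test of $\xi_l^0=0$ has asymptotic level $\alpha$ at each null distribution in $\mathcal P$, and power tending to one at each alternative in $\mathcal P$.*

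*(e) Some confidence interval for $\xi_l^0$ has, at each distribution in $\mathcal P$, asymptotic coverage at least $1-\alpha$ and length tending to zero in probability.*

None of (c)–(e) asks for a rate or for uniformity over distributions. This theorem and its corollaries are proved in Appendix D.

### 4.2 Double Robustness

**Corollary 1.** *Let $\mathbb E$ and $\mathbb F$ be working spaces. Under (D1), a doubly robust consistent selector exists if and only if both balls are Glivenko–Cantelli for every $\mu\in\mathcal D$. Under (D2), one exists if and only if both balls are totally bounded in $L^2(\nu_0)$. Whenever one exists, (3.2) is such a selector.*

This provides a criterion that is doubly robust and allows nonparametric nuisance models, which were the two matters left open by Orihara et al. (2024).

One might expect two working models that are each too large to become sufficient when both are assumed. By Theorem 3, this happens only when they control complementary parts of the covariate space. For translation-invariant models it never happens.

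**Corollary 2.** *Let $\mathcal D$ be all laws on $\mathbb R^d$ with a density. Suppose that the balls of $\mathbb E$ and $\mathbb F$ are invariant under translations. If consistent selection is possible under $(\mathbb E,\mathbb F)$, then it is possible under $(\mathbb E,\mathbb L)$ or under $(\mathbb L,\mathbb F)$.*

### 4.3 Average Treatment Effects

The same condition applies when there is no SMM. Consider data $(X,A,Y)$ with $Y$ bounded and $\mu\in\mathcal D$. Put $m_a(X)=\mathrm E[Y\mid A=a,X]$. Without unmeasured confounding, $\psi=\mathrm E[m_1(X)-m_0(X)]$ is the average treatment effect.

Take the model in which, for some $j$, $\operatorname{logit}e\in\mathbb E_j$ and both $m_0$ and $m_1$ belong to $\mathbb F_j$ up to additive constants.

**Corollary 3.** *Suppose that (D1) or (D2) holds, and let $\alpha\in(0,1/2)$. A confidence interval for $\psi$ with asymptotic coverage at least $1-\alpha$ and length tending to zero in probability, at each distribution of this model, exists if and only if the Splitting Condition holds.*

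## 5 Examples

**Any positive smoothness suffices.** A uniformly bounded equicontinuous class is Glivenko–Cantelli for every law on a separable metric space (Ranga Rao, 1962). Hence doubly robust selection is possible for Hölder spaces of any positive order, even with infinite-dimensional covariates. A countable list handles an unknown order. The same holds for reproducing kernel Hilbert spaces with bounded continuous kernels.

**Continuity does not suffice.** Let $\mathbb E=\mathbb F=C[0,1]$, with $\nu_0$ uniform. The functions $\sin(2\pi kx)$ converge weakly to zero, and their squares converge weakly to $1/2$. Neither ball is therefore totally bounded on any set of positive measure. No selector is consistent, even with both models correct and a bounded covariate density.

**Summable polygenic effects do not suffice.** Let $\mathcal X=\{-1,1\}^{\mathbb N}$, with $\nu_0$ the law of independent fair signs. Let both spaces consist of the functions $c_0+\sum_kc_kx_k$, normed by $\sum_{k\ge0}|c_k|$. The coordinates converge weakly to zero and have square one, so selection is impossible. If instead one nuisance function involves finitely many coordinates, a countable list of finite-dimensional spaces gives consistent selection.

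**A bound on the density can decide the answer.** On $[0,1]^3$, let both spaces be $C\cap H^1$, normed by the larger of the supremum and Sobolev norms. The ball is totally bounded in $L^2$ by Rellich's theorem. However, narrow bumps have arbitrarily small Sobolev norm, so the ball realizes every sign pattern on every finite set. Doubly robust selection is possible if the density is known to be bounded. If $X$ is only known to have a density, selection is impossible even with both models correct.

**Two insufficient models can complement each other.** On $[0,1]$, let $\mathbb E$ consist of the continuous functions that are Lipschitz on $[0,1/2]$. Define $\mathbb F$ likewise with $[1/2,1]$. With an arbitrary covariate law, neither model alone permits consistent selection. Together they do, with $S=[0,1/2]$.

## 6 Discussions and Conclusions

For Banach-space working models, consistent selection, consistent testing and shrinking confidence intervals all require the same condition. When it holds, stratification attains all three. Other methods can improve precision, but they cannot enlarge the class of such models for which these tasks are possible.

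The results concern existence. The penalty in (3.2) is conservative, and we make no claim of efficiency or of good performance in small samples.

The necessity proof uses the freedom of the joint law of $(X,Z)$. Further knowledge of that law can change the answer.

Necessity also does not extend to every nonlinear class. Suppose that $e$ is known only to take values in $\{1/3,2/3\}$. This class realizes every pattern on every finite set. Yet the variance of $e$ in a cell is $(\bar e-1/3)(2/3-\bar e)$, where $\bar e$ is its cell mean, so the remaining confounding can be bounded from the data. A characterization for arbitrary nonlinear working models remains open.

## Appendix A: Cited Results and Lemmas

A class *shatters* $(x_1,\dots,x_N)$ at levels $a<b$ if, for every $I\subseteq\{1,\dots,N\}$, some member has $f(x_i)>b$ for $i\in I$ and $f(x_i)<a$ for $i\notin I$. A ball and a pointwise dense subset of it shatter the same tuples.

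We use two published results about countable, uniformly bounded classes of Borel functions.

**(T)** (Talagrand, 1987, 1996.) A class fails to be $\mu$-Glivenko–Cantelli if and only if there are levels $a<b$ and a set $S$ with $\mu(S)>0$ such that, for every $N$, the class shatters $\mu^N$-almost every tuple in $S^N$ at those levels.

**(P)** (van der Vaart and Wellner, 2000.) If $\mathcal G_1$ and $\mathcal G_2$ are $\mu$-Glivenko–Cantelli and $H$ is continuous, then $\{H(f_1,f_2):f_k\in\mathcal G_k\}$ is $\mu$-Glivenko–Cantelli.

Under (D1), a *witness* for a ball is a set $S$ as in (T). Under (D2), it is a set $S$ with $\nu_0(S)>0$ for which the ball contains a sequence satisfying
$$h_k\rightharpoonup0,\qquad h_k^2\rightharpoonup s,\qquad\operatorname*{ess\,inf}_Ss>0.$$
Here $\rightharpoonup$ denotes weak-* convergence in $L^\infty(\nu_0)$. In both cases, a subset of a witness with positive measure is again a witness.

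**Lemma 1.** *A ball is small on $S$ if and only if $S$ contains no witness for it. For a given pair and measure, a set as in the Splitting Condition exists if and only if the two balls have no common witness.*

*Proof.* Under (D1), the first claim is (T) applied to the functions $f1_S$.

Under (D2), a weakly null sequence in a totally bounded set converges to zero in norm. So a small ball has no witness in $S$. Conversely, if the ball is not small on $S$, it contains a sequence that is separated in $L^2$ on $S$. Pass to a weak-* convergent subsequence, and take half the differences of consecutive terms. These lie in the ball and converge weakly to zero. Along a further subsequence their squares converge weakly to some $s$ with $\int_Ss\,d\nu_0>0$. Then $S\cap\{s\ge\varepsilon\}$ is a witness for small $\varepsilon$.

For the second claim, a common witness meets $S$ or its complement in positive measure, so it rules out every $S$. Conversely, suppose that no $S$ works. Take a countable union $W$ of witnesses for the first ball that has maximal measure. The first ball is small on the complement of $W$, so the second is not small on $W$. Thus $W$ contains a witness for the second ball. It meets one of the witnesses forming $W$ in positive measure, and the intersection is a common witness. ∎

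Say that a ball *$\varepsilon$-interpolates* $(x_1,\dots,x_N)$ if every vector in $[-\varepsilon,\varepsilon]^N$ equals $(f(x_i))_i$ for some $f$ in the ball that is a finite linear combination of the countable dense subset.

Shattering at levels $a<b$ implies $\varepsilon$-interpolation with $\varepsilon=(b-a)/2$. Indeed, for every sign vector $\sigma$, half the difference of two shattering functions satisfies $\sigma_if(x_i)\ge\varepsilon$ for all $i$. The convex hull of the resulting vectors has support function at least $\varepsilon\|\cdot\|_1$, so it contains the cube.

The next lemma produces a function that oscillates on selected points and has almost no effect on finitely many given averages.

**Lemma 2.** *For integers $K,R\ge1$ and $\eta>0$, there is $N_0$ with the following property. Suppose that a ball $\varepsilon$-interpolates the union of $R$ disjoint groups of points, each of size at least $N_0$. Let $\ell_1,\dots,\ell_K$ be linear functionals bounded by one on the ball. Then the ball contains a function $h$ such that $|\ell_k(h)|\le\eta$ for all $k$, and $h$ takes each of the values $\varepsilon$ and $-\varepsilon$ on at least one tenth of every group. The function $h$ is a finite linear combination of the countable dense subset.*

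*Proof.* Pair the points within each group, leaving at most one point of each group unused. For each assignment $\sigma$ of signs to the pairs, choose an interpolant $f_\sigma$ with values $(\sigma_p\varepsilon,-\sigma_p\varepsilon)$ on pair $p$.

Divide $[-1,1]^K$ into $\lceil1/\eta\rceil^K$ cubes of side at most $2\eta$. One cube contains $(\ell_k(f_\sigma))_k$ for a fraction at least $\lceil1/\eta\rceil^{-K}$ of all assignments. Fix one of these assignments $\sigma$.

By Hoeffding's inequality, the fraction of assignments that differ from $\sigma$ on fewer than a quarter of the pairs of some group is at most $R\exp(-\lfloor N_0/2\rfloor/8)$. For large $N_0$, some $\sigma'$ belonging to the same cube therefore differs from $\sigma$ on at least a quarter of the pairs in every group. Take $h=(f_\sigma-f_{\sigma'})/2$. ∎

## Appendix B: Proof of Theorem 1

**Step 1: fixed functions.** Let $\mathbb P_n$ be the empirical law of $X$, and put
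$$v_n(f)^2=\sum_C\frac{n_C}{n}\,\mathrm{sd}_C(f)^2.$$
Then $v_n$ is a seminorm bounded by the $L^2(\mathbb P_n)$ norm. For $n\ge q$,
$$v_n(f)\le\|f-\mathrm E_\mu[f\mid\pi_q]\|_{L^2(\mathbb P_n)}.$$
The law of large numbers and martingale convergence give
$$v_n(f)\to0\quad\text{almost surely, for each bounded Borel }f.\tag{B.1}$$

**Step 2: the estimating function.** Condition on $X_1,\dots,X_n$. For bounded $V$, the cell mean of $V$ differs from the cell mean of $\mathrm E[V\mid X]$ by $O(n_C^{-1/2})$ in expected absolute value. The average of these errors over all observations is
$$O\Big(n^{-1}\sum_C\sqrt{n_C}\Big)=O(n^{-1/4}).\tag{B.2}$$
Consequently,
$$G_n(\xi^0)=\frac1n\sum_i(A_i-\bar e_i)Z_i(Y_i-\tau_i^\top\xi^0-\bar\varphi_i)+O_p(n^{-1/4}).$$
The summands are bounded and conditionally independent. By Assumption 1, their conditional means are
$$\{e(X_i)-\bar e_i\}\,\mathrm E[Z_i\mid X_i]\,\{\varphi(X_i)-\bar\varphi_i\}.$$
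The Cauchy–Schwarz inequality within cells gives, for a constant $c_1$,
$$\|G_n(\xi^0)\|\le c_1B_n(e,\varphi)+O_p(n^{-1/4}).\tag{B.3}$$
Since $B_n(e,\varphi)\le v_n(e)v_n(\varphi)$, the right side tends to zero.

Write $G_n(\xi)=G_n(\xi^0)-\Gamma_n(\xi-\xi^0)$. By (B.1) and (B.2), in probability,
$$\Gamma_n\to\mathrm E[(A-e)Z(\tau-\mathrm E[\tau\mid X])^\top]=\Gamma.$$
The last equality uses $\mathrm E[(A-e)Z\mid X]=0$. Hence $\hat\xi\to\xi^0$.

**Step 3: the penalty.** Fix $j$ and a set $S$ from the Splitting Condition. Let $f$ and $g$ belong to the two balls, and let $p$ be the fraction of a cell $C$ that lies in $S$. Then
$$\mathrm{sd}_C(f)\le\mathrm{sd}_C(f1_S)+\sqrt{1-p},\qquad\mathrm{sd}_C(g)\le\mathrm{sd}_C(g1_{S^c})+\sqrt p.$$
All these standard deviations are at most one. Therefore
$$\mathrm{sd}_C(f)\,\mathrm{sd}_C(g)\le\mathrm{sd}_C(f1_S)+\mathrm{sd}_C(g1_{S^c})+\mathrm{sd}_C(1_S).$$
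It follows that $\sup B_n\le3\sup_{h\in\mathcal G}v_n(h)$, where $\mathcal G$ consists of all $f1_S$, all $g1_{S^c}$, and $1_S$.

Under (D1), $\mathcal G$ is Glivenko–Cantelli. By (P), the $L^2(\mathbb P_n)$ distances between its members converge uniformly to their $L^2(\mu)$ distances. For fixed $n$, the class is totally bounded in $L^2(\mathbb P_n)$, so it is also totally bounded in $L^2(\mu)$. A finite $\eta$-net in $L^2(\mu)$ is eventually a $2\eta$-net in $L^2(\mathbb P_n)$. Applying (B.1) to the net shows that $\sup_{\mathcal G}v_n\to0$.

Under (D2), the same inequalities hold with $\nu_0$ in place of $\mathbb P_n$. Total boundedness and martingale convergence give the same conclusion. In both cases, summing over $j$ gives $\delta_n\to0$.

**Step 4: a correct list.** The logistic function is Lipschitz, so $\mathrm{sd}_C(e)\le\mathrm{sd}_C(\operatorname{logit}e)$. Under (D1), $B_n$ depends continuously on finitely many function values. Its supremum over the dense subsets thus equals that over the full balls, and $B_n(e,\varphi)=O(\delta_n)$.

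Under (D2), let $B_n^0$ be the version of $B_n$ computed from $\nu_0$. Bound each empirical variance by the second moment about the $\nu_0$ cell mean. The Cauchy–Schwarz inequality then gives
$$\mathrm EB_n(f,g)\le\|d\mu/d\nu_0\|_\infty B_n^0(f,g).$$
Here $B_n^0$ is nonrandom, and its supremum in (3.1), like the total boundedness in Section 4.1, refers to the full balls. In both cases, therefore,
$$B_n(e,\varphi)=O_p(\delta_n).\tag{B.4}$$
By (B.3), $G_n(\xi^0)$ and $\hat\xi-\xi^0$ are $O_p(\delta_n)$.

**Step 5: selection.** We have $\mathrm{GIC}(J^0)/n\le\|G_n(\xi^0)\|^2+L\delta_n\to0$. If $J\not\supseteq J^0$, every parameter in model $J$ is at distance at least $\min_{l\in J^0}|\xi_l^0|$ from $\xi^0$. Since $\Gamma$ is nonsingular, $\mathrm{GIC}(J)/n$ is bounded away from zero with probability tending to one. Thus $\Pr(\hat J\supseteq J^0)\to1$.

If $J\supsetneq J^0$, then
$$\{\mathrm{GIC}(J)-\mathrm{GIC}(J^0)\}/n\ge\delta_n-\|G_n(\xi^0)\|^2.$$
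When the list is correct, the right side is $\delta_n-O_p(\delta_n^2)$, which is positive with probability tending to one. ∎

## Appendix C: Proof of Theorem 2

We first use Baire's theorem to turn the pointwise bound into a uniform bound on an open set of null distributions. We then show that this open set can imitate one fixed alternative at every sample size.

The topological approach follows Le Cam and Schwartz (1960) and Dembo and Peres (1994). Hiding confounding in rapid oscillations is an idea of Ritov and Bickel (1990) and Robins and Ritov (1997). Here the oscillations must be drawn from two arbitrary working spaces. We correlate them by changing the law of $(X,Z)$.

### C.1 A Submodel and the Baire Argument

By Lemma 1, some pair $(\mathbb E,\mathbb F)$ in the list has a common witness $S$. Let $\nu$ be the corresponding measure, $\mu$ or $\nu_0$, conditioned on $S$.

By the spanning assumption, there is a strictly positive probability kernel $\kappa(m\mid a,z)$ for $z\in\{u_1,\dots,u_L\}$ with the following property. If
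$$d(a,z)=\sum_m\kappa(m\mid a,z)\tau(a,m),$$
then the $L$ vectors $d(1,z)-d(0,z)$ are linearly independent. To obtain it, choose a deterministic kernel with this property and perturb it slightly.

Let $\Theta$ consist of the triples $\theta=(f,g,w)$, where $f\in\mathbb E$, $g$ is in the ball of $\mathbb F$, and $w=(w_z)_z$ is a family of probability densities relative to $\nu$. Under (D1), allow all densities and use the $L^1$ metric. Under (D2), require $1/2\le w_z\le2$ and use the $L^\infty$ metric. In both cases $\Theta$ is complete.

Define $P_{\theta,t}$ as follows.

- $Z$ is uniform on $\{u_1,\dots,u_L\}$, and $X$ given $Z=z$ has density $w_z$.
- Given $(X,Z)$, the exposure $A$ is Bernoulli with mean $\operatorname{expit}f(X)$.
- Given $(X,Z,A)$, the mediator has law $\kappa(\cdot\mid A,Z)$.
- Given all these variables, $Y\in\{-3,3\}$ has mean $g(X)+t\,d_l(A,Z)$.

For small $t\ge0$, this distribution satisfies Assumption 1 with $\xi^0=tu_l$ and $\varphi=g$. The rows of $\Gamma$ are positive multiples of the vectors $d(1,z)-d(0,z)$. Hence $P_{\theta,t}\in\mathcal P$.

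It also arises from the causal model. Take a fair sign $U$ independent of $(X,Z,A)$, and set
$$\Pr(M=m\mid X,z,a,U)=\kappa(m\mid a,z)\,[1-tU\{\tau_l(a,m)-d_l(a,z)\}].$$
Given $(X,U)$, draw $Y_{am}\in\{-3,3\}$ independently of $(Z,A,M)$, with mean $t\tau_l(a,m)+g(X)+U$. The observed distribution is $P_{\theta,t}$.

Write $P^nT$ for the expectation of a test under an i.i.d. sample from $P$. The map $\theta\mapsto P_{\theta,0}$ is continuous in total variation. Thus the sets
$$F_k=\{\theta:P_{\theta,0}^nT_n\le c\text{ for all }n\ge k\}$$
are closed. By hypothesis they cover $\Theta$. By Baire's theorem, some $F_{n_0}$ has nonempty interior.

Choose an interior point $\theta_0=(f_0,g_0,w_0)$ with $\|g_0\|<1$ and with every $w_{0z}$ bounded by some $W<\infty$. Under (D2), also keep $w_{0z}$ away from $1/2$ and $2$. Such points are dense. There is then $\rho\in(0,1)$ such that, for probability densities $w_z$,
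$$(f_0+f,\ g_0+g,\ w)\in F_{n_0}\quad\text{whenever }\|f\|,\|g\|\le\rho\text{ and }\max_z\|w_z-w_{0z}\|\le2\rho.\tag{C.1}$$

It remains to find one $t>0$ such that
$$P_{\theta_0,t}^nT_n\le c\quad\text{for all }n\ge n_0.\tag{C.2}$$
Put $e_0=\operatorname{expit}f_0$. Let $c_0>0$ be the minimum of $\operatorname{expit}'$ on $[-\|f_0\|-1,\|f_0\|+1]$. For a probability $e$, write $e^{(1)}=e$ and $e^{(0)}=1-e$.

### C.2 Proof of (C.2) under (D2)

The two balls contain sequences $h_k\rightharpoonup0$ and $g_q\rightharpoonup0$, $k,q\ge1$, whose squares converge weakly to $s_1$ and $s_2$. For some $\varepsilon>0$, we have $s_1,s_2\ge\varepsilon$ $\nu$-almost everywhere.

For $0<r\le\rho$, put $e_k=\operatorname{expit}(f_0+rh_k)$. Along a subsequence,
$$e_k-e_0\rightharpoonup\chi_1,\qquad h_k(e_k-e_0)\rightharpoonup\chi_2.$$
Taylor's theorem gives $|\chi_1|\le r^2$, and the mean value theorem gives $\chi_2\ge c_0r\varepsilon$. Define the functions
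$$\gamma=-\frac{\chi_1}{\chi_2},\qquad
\alpha_z=\frac{t\sum_ae_0^{(a)}d_l(a,z)}{rs_2},\qquad
\beta_z=\frac{te_0(1-e_0)\{d_l(1,z)-d_l(0,z)\}}{rs_2\chi_2}.$$
Let $w_z$ be the probability density proportional to
$$w_{0z}\{(1+\gamma h_k)(1+\alpha_zg_q)+\beta_zh_kg_q\}.$$
Choose $r$ small and then $t>0$ small. The factor in braces is then uniformly close to one. By (C.1), $(f_0+rh_k,\ g_0+rg_q,\ w)\in F_{n_0}$ for all $k$ and $q$.

Let $q\to\infty$ and then $k\to\infty$. The normalizing constants tend to one, and
$$w_ze_k^{(a)}\rightharpoonup w_{0z}e_0^{(a)},$$
$$w_ze_k^{(a)}rg_q\rightharpoonup w_{0z}\,rs_2\{\alpha_ze_0^{(a)}+(2a-1)\beta_z\chi_2\}=w_{0z}e_0^{(a)}\,t\,d_l(a,z).$$
Since $Y$ takes two values, the densities of these null distributions converge weakly to that of $P_{\theta_0,t}$. They are uniformly bounded. Their $n$-fold products therefore also converge weakly, because product functions span a dense subspace of $L^1$. This proves (C.2).

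### C.3 Proof of (C.2) under (D1)

The balls may now be totally bounded in $L^2(\nu)$, so the preceding sequences need not exist. Instead, we move a fraction $\rho$ of the covariate distribution to small sets on which both functions oscillate.

There is $\varepsilon\in(0,1]$ such that both balls $\varepsilon$-interpolate $\nu^N$-almost every tuple, for every $N$. Set
$$r=\rho c_0\varepsilon/4.$$
Fix $t>0$ small enough for Section C.1 and such that
$$t\max_{a,z}|d_l(a,z)|\le\rho(c_0r\varepsilon)^2.\tag{C.3}$$
These constants do not depend on the sample size. Now fix $n\ge n_0$ and $0<\eta\le r^2$.

**Step 1: discretize the test.** All variables other than $X$ take finitely many values. By martingale convergence, there are a finite Borel partition $\mathcal C$ and a test $T'$ that uses the covariates only through their cells, such that
$$\int D\,d\nu^n\le\eta,\qquad D(x_1,\dots,x_n)=\max|T_n-T'|.$$
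The maximum is over the values of the other variables. Refine $\mathcal C$ so that $f_0$, $g_0$ and every $w_{0z}$ vary by at most $\eta$ on each cell. We ignore $\nu$-null cells.

**Step 2: choose points.** Draw $x_1,\dots,x_N$ independently from $\nu$. Let $\nu_{i,q}$ be $\nu$ conditioned on the cell of $\pi_q$ that contains $x_i$. Put
$$\Lambda_q=\frac12\nu+\frac1{2N}\sum_{i=1}^N\nu_{i,q}.$$
Each $\nu_{i,q}$ has expectation $\nu$. In the expansion of $\Lambda_q^n$, terms with a repeated index have total weight at most $n^2/N$. Hence
$$\mathrm E\int D\,d\Lambda_q^n\le\eta+n^2/N.$$
For every sufficiently large $N$, we can therefore fix a tuple with four properties.

1. Both balls $\varepsilon$-interpolate it.
2. Each $C\in\mathcal C$ contains at least $N\nu(C)/2$ of its points.
3. $\liminf_q\int D\,d\Lambda_q^n\le4\eta$.
4. For every $i$, $\int|h-h(x_i)|\,d\nu_{i,q}\to0$ whenever $h$ is $f_0$, $g_0$, the indicator of a cell of $\mathcal C$, or a member of either countable dense subset.

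Property 1 holds almost surely, and property 2 holds with probability tending to one. Property 3 has probability at least $1/2$ by Fatou's lemma and Markov's inequality. Property 4 holds almost surely, by martingale convergence applied to $|h-b|$ for rational $b$. It extends to finite linear combinations.

**Step 3: choose the functions.** Write $\nu(h\mid C)$ for the mean of $h$ on $C$. Apply Lemma 2 to the ball of $\mathbb E$, with the points in each cell as a group. This gives $h$ with $|\nu(h\mid C)|\le\eta$ for every $C$. Put
$$e=\operatorname{expit}(f_0+rh).$$
Apply Lemma 2 again, to the ball of $\mathbb F$. The groups are now the points of each cell at which $h=\varepsilon$, and those at which $h=-\varepsilon$. This gives $g$ with
$$|\nu(ge^{(a)}\mid C)|\le\eta\quad\text{for all }C\text{ and }a.\tag{C.4}$$
The threshold in Lemma 2 does not depend on the particular functionals, so one large $N$ suffices for both applications. For $s,s'\in\{-1,1\}$, the set
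$$I_{Css'}=\{i:x_i\in C,\ h(x_i)=s\varepsilon,\ g(x_i)=s'\varepsilon\}$$
has at least $N\nu(C)/200$ elements.

**Step 4: choose the weights.** Let $f_C$ and $g_C$ be the values of $f_0$ and $g_0$ at some point of $C$. Put
$$e_C=\operatorname{expit}f_C,\qquad e_{Cs}=\operatorname{expit}(f_C+sr\varepsilon).$$
The mean value theorem and Taylor's theorem give
$$c_0r\varepsilon\le s(e_{Cs}-e_C)\le r\varepsilon/4,\qquad|\nu(e\mid C)-e_C|\le r^2+\eta\le2r^2.$$
Since $2r^2/\rho=c_0r\varepsilon/2$, there are probabilities $p_{Cs}\ge c_0$, summing to one over $s$, such that
$$(1-\rho)\nu(e\mid C)+\rho\sum_sp_{Cs}e_{Cs}=e_C.\tag{C.5}$$
For each $C$ and $z$, solve the two equations
$$\rho r\varepsilon\sum_sb_{Czs}\,e_{Cs}^{(a)}=t\,e_C^{(a)}d_l(a,z),\qquad a=0,1.\tag{C.6}$$
The matrix $(e_{Cs}^{(a)})_{a,s}$ has determinant at least $2c_0r\varepsilon$ in absolute value. Cramer's rule and (C.3) give $|b_{Czs}|\le c_0$. The four numbers $(p_{Cs}+s'b_{Czs})/2$ are therefore nonnegative and sum to one.

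Put $\omega_{Cz}=\int_Cw_{0z}\,d\nu$. Define probability densities $w_{z,q}$ by
$$w_{z,q}\,\nu=(1-\rho)w_{0z}\,\nu+\rho\sum_C\omega_{Cz}\sum_{s,s'}\frac{p_{Cs}+s'b_{Czs}}{2|I_{Css'}|}\sum_{i\in I_{Css'}}\nu_{i,q}.$$
By (C.1),
$$\theta_q=(f_0+rh,\ g_0+rg,\ (w_{z,q})_z)\in F_{n_0}.$$
Also, $\omega_{Cz}\le W\nu(C)$ and the lower bound on $|I_{Css'}|$ give
$$w_{z,q}\,\nu\le400W\Lambda_q.\tag{C.7}$$
The constant in (C.7) does not depend on $\eta$ or on the partition.

**Step 5: compare the distributions.** Let $q\to\infty$ under $P_{\theta_q,0}$. Property 4 and (C.5) give
$$\Pr(X\in C,A=a\mid Z=z)\to\omega_{Cz}e_C^{(a)}+O(\eta)\nu(C).$$
Using (C.4) and (C.6) as well,
$$\mathrm E[Y1\{X\in C,A=a\}\mid Z=z]\to\omega_{Cz}e_C^{(a)}\{g_C+t\,d_l(a,z)\}+O(\eta)\nu(C).$$
The constants in $O(\eta)$ depend only on $W$. Under $P_{\theta_0,t}$, the same two quantities have the same values up to $O(\eta)\nu(C)$.

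Under both distributions, $Y$ takes two values, and $M$ has law $\kappa$ independently of $(X,Y)$ given $(A,Z)$. These quantities therefore determine the law of an observation when $X$ is replaced by its cell. For large $q$, the two such laws are within $O(\eta)$ in total variation. Hence
$$|P_{\theta_0,t}^nT'-P_{\theta_q,0}^nT'|=O(n\eta).$$
Replacing $T'$ by $T_n$ costs at most $W^n\eta$ under the alternative. By (C.7), it costs at most $(400W)^n\int D\,d\Lambda_q^n$ under the null. Property 3 now gives
$$P_{\theta_0,t}^nT_n\le c+O(n\eta)+W^n\eta+4(400W)^n\eta.$$
Letting $\eta\to0$ proves (C.2). ∎

## Appendix D: Proofs of Theorem 3 and the Corollaries

**Theorem 3.** Theorem 1 shows that (a) implies (b). It also shows that (a) implies (e), with the interval $\hat\xi_l\pm\delta_n^{1/2}$. Clearly (b) implies (c). Rejecting when $l\in\hat J$ shows that (c) implies (d). Theorem 2 with $c=1/2$ shows that (d) implies (a).

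Given (e), reject when the interval excludes zero. The upper limit of the rejection probability is at most $\alpha<1/2$ at each null. Its lower limit is at least $1-\alpha>1/2$ at each alternative. Theorem 2 again gives (a). ∎

**Corollary 1.** The ball of any working space is contained in the ball of $\mathbb L$. Hence $(\mathbb E,\mathbb L)$ has a common witness exactly when $\mathbb E$ has a witness. The same holds for $(\mathbb L,\mathbb F)$. Apply Lemma 1 and Theorem 3. ∎

**Corollary 2.** Suppose that neither model suffices alone. Then each ball has a witness under some law with a density. Intersect each witness with the set where that density is positive. The results are witnesses under the standard normal law.

By invariance, every translate of a witness is also a witness under that law. Any two sets of positive Lebesgue measure meet in positive measure after a suitable translation. Thus the balls have a common witness, and selection is impossible under $(\mathbb E,\mathbb F)$. ∎

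**Corollary 3.** For necessity, apply Theorem 3 with $\tau(a,m)=a$ and a constant mediator. Then $m_a=a\xi^0+\varphi$ and $\psi=\xi^0$. An interval for $\psi$ with the stated properties would therefore satisfy (e).

For sufficiency, let $\hat m_{aC}$ be the mean outcome among observations with $A=a$ in cell $C$, and zero if there are none. Put
$$\hat\psi=\sum_C\frac{n_C}{n}(\hat m_{1C}-\hat m_{0C}).$$
With bars denoting sample means in $C$,
$$\bar e\,(\hat m_{1C}-\bar m_1)=\hat m_{1C}(\bar e-\bar A)+(\overline{AY}-\overline{em_1})+(\overline{em_1}-\bar e\,\bar m_1).$$
The factor $\bar e$ is bounded away from zero. By (B.2), the first two terms contribute $O_p(n^{-1/4})$ after averaging over cells. The last term is at most $\mathrm{sd}_C(e)\,\mathrm{sd}_C(m_1)$ in absolute value. By the argument for (B.4), it contributes $O_p(\delta_n)$.

The same argument applies to $a=0$. Since the sample mean of $m_1-m_0$ is $\psi+O_p(n^{-1/2})$, we obtain $\hat\psi-\psi=O_p(\delta_n)$. The interval $\hat\psi\pm\delta_n^{1/2}$ has the required properties. ∎
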